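# On avoiding the occur-check by a change of representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known results on omitting the occur-check single out programs that do not need it. We ask whether the need can be removed from all programs at once, by representing their data differently. A representation replaces each function symbol of a finite many-sorted signature by a predicate defined by finitely many unit clauses. It is *safe* if, executed without the occur-check, it fails exactly on the equation sets that are not unifiable. We prove that a safe representation exists if and only if no function symbol has two recursive argument positions. So there is one for sorted lists and none for binary trees. In the positive case six clauses per symbol suffice, and every well-sorted definite program becomes weakly occur-check free, under any selection rule. The price is backtracking: an open list of length $n$ has at least $n+1$ derivations under any safe representation, and at most $20n$ under ours.

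## 1 Introduction

Most Prolog programs can be run without the occur-check, and many sufficient conditions for this are known. Drabent [Dra22] widened their scope. He showed that the check may be skipped as soon as *some* run of the nondeterministic unification algorithm does not fail on it. This property is called WNSTO. His opening example, the emptiness test for difference lists, is outside every such condition, because there the check is really needed.

WNSTO has a feature which the older, "all runs" notion lacks: an equation set can acquire it when equations are *added*. This suggests a question. Can terms be equipped with extra information, or encoded in an entirely different way, so that each occur-check failure turns into a clash of function symbols? The encoding should not depend on the program, and logical variables should remain logical variables.

Section 3 makes this precise for encodings that define each function symbol by finitely many unit clauses. The answer depends on the data type.

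For lists, and whenever each symbol has at most one recursive argument position, the answer is yes (Section 4). Each list cell is labelled with a counter. A unary counter would be useless on an open list, as $N\doteq s^n(N)$ has an infinite solution. A suitable binary counter works even when its value is unknown. All well-sorted definite programs become weakly occur-check free, with no conditions on modes, linearity, queries or selection rules.

For binary trees, and all other signatures, the answer is no (Section 5). Every representation that accepts all unifiable equation sets also accepts some cyclic one. No fixed cycle defeats all representations, and we find one by a probabilistic argument. Section 5 also shows that the number of derivations for an open list in our construction is optimal up to a constant factor.

Related work is discussed in Section 6. The two longest proofs are in the appendices.

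## 2 Preliminaries

Our terminology follows [Apt97, Dra22]. Programs are finite and definite. A term is *linear* if no variable occurs in it twice.

MMA is the Martelli–Montanari algorithm. It repeatedly chooses an equation and decomposes it, deletes it ($X\doteq X$), reverses it, or uses it to eliminate a variable. It fails on choosing an equation with two different main symbols. It also fails, *by the occur-check*, on choosing $X\doteq t$ where $X$ is a proper subterm of $t$.

An equation set is *NSTO* if no run of MMA on it fails by the occur-check, and **WNSTO** if some run does not. Unifiable sets are NSTO. A program with a query is **weakly occur-check free**, under a selection rule, if $A\doteq H$ is WNSTO for each atom $A$ selected in the SLD-tree and each standardized apart clause head $H$ with the same predicate symbol.

An *i-term* is a possibly infinite term, and an *i-solution* is a solution in i-terms. Unification without the occur-check, as modelled in [Col82, Dra22], succeeds exactly on the equation sets that have an i-solution. We use the following results.

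**Lemma 1** ([Dra22, Lemmas 9 and 13, Theorem 11]).

1. *Let $E_1$ be WNSTO. If $E_1$ is not unifiable, or has an mgu $\theta$ such that $E_2\theta$ is WNSTO, then $E_1\cup E_2$ is WNSTO.*
2. *The non-failing actions of MMA preserve the set of i-solutions, and a WNSTO set with an i-solution is unifiable. Hence a weakly occur-check free program has the same derivations with and without the occur-check.*

Two terms **clash** if they have different function symbols at some common position. Their equation is then WNSTO and not unifiable. Two linear, variable disjoint terms that do not clash have an mgu involving only their variables. The resulting common instance is obtained by overlaying them, and is linear.

Throughout, $\Sigma$ is a finite many-sorted signature in which each sort has a ground term. Variables and argument positions of predicates have sorts. Terms, equations, programs and queries over $\Sigma$ are assumed to be well-sorted.

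## 3 Representations

**Definition 2.** Position $j$ of a symbol $f\colon\sigma_1\times\dots\times\sigma_n\to\sigma$ is **recursive** if some term of sort $\sigma_j$ has a subterm (possibly itself) of sort $\sigma$. The signature is **list-like** if each symbol has at most one recursive position.

Signatures for numerals, lists of numerals and lists of such lists are list-like. Those for binary trees are not. Note the following property.

> (R) If a variable of sort $\sigma$ occurs in a term $t$ of sort $\sigma$, then the path to this occurrence passes only through recursive positions.

To see this, substitute $t$ for the variable.

A clause or query is *flat* if all the arguments of its atoms are variables. For each $n$-ary $f\in\Sigma$ we introduce a predicate $c_f$, where $c_f(X_0,X_1,\dots,X_n)$ stands for $X_0\doteq f(X_1,\dots,X_n)$. Any clause or query is flattened in the usual way: each non-variable subterm is named by a new variable, defined by a $c_f$ atom placed at the front of the body. We write $P^\flat$, $Q^\flat$ for the results. Unfolding the new atoms with

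$$R_0=\{\,c_f(f(X_1,\dots,X_n),X_1,\dots,X_n)\mid f\in\Sigma\,\}$$

gives back $P$ and $Q$. We look for a replacement of $R_0$.

**Definition 3.** A **representation** of $\Sigma$ is a finite set $R$ of unit clauses for the predicates $c_f$. The clauses may use arbitrary function symbols, and need not be sorted.

A *constructor query* $Q$ is a flat query consisting of $c_f$ atoms, and $E(Q)$ is the equation set it stands for. A **success** of $Q$ is a choice of a clause of $R$ for each atom of $Q$, such that the equations between the atoms and the chosen clauses, standardized apart, have a common i-solution.

$R$ is **safe** if each constructor query $Q$ has a success exactly when $E(Q)$ is unifiable.

So the successes are the successful derivations without the occur-check. Our main result follows from Theorems 9 and 14 below.

**Theorem 4.** *$\Sigma$ has a safe representation if and only if it is list-like.*

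## 4 List-like signatures

### 4.1 A binary counter

We use three new sorts and new symbols

$$0\colon \mathit{nat},\quad s\colon \mathit{nat}\to \mathit{nat},\quad [\,]\colon \mathit{runs},\quad [\cdot|\cdot]\colon \mathit{nat}\times \mathit{runs}\to \mathit{runs},\quad e,o\colon \mathit{runs}\to \mathit{label}.$$

A **label** is a term of sort *label*, possibly with variables.

Write an integer $x$ in two's complement, starting from the least significant bit, which is bit 0. The sequence is eventually constant. List the lengths of its finite maximal runs of equal bits, writing length $k+1$ as $s^k(0)$. Apply $e$ to this list if $x$ is even, and $o$ otherwise. This gives a bijection $\mathit{lab}$ from the integers to the ground labels. For instance, $0,1,2,3$ have the labels $e([\,])$, $o([0])$, $e([0,0])$, $o([s(0)])$.

Consider six *rules*:

$$
\begin{array}{rclcrcl}
e([s(K)|T])&\mapsto&o([0,K|T])&\qquad&o([J,s(K)|T])&\mapsto&e([J,0,K|T])\\
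e([0,K|T])&\mapsto&o([s(K)|T])&&o([J,0,K|T])&\mapsto&e([J,s(K)|T])\\
e([\,])&\mapsto&o([0])&&o([J])&\mapsto&e([J,0])
\end{array}
$$

Each ground instance of a rule has the form $\mathit{lab}(x)\mapsto \mathit{lab}(x+1)$. Some rule applies to each $x\ge0$, and none applies to $-1$. By inspection:

> (∗) Let the bits of $x$ begin with $j$ ones, a zero, and a bit $b$. If a rule applies to $x$, then it is in the left column iff $j=0$, in the second row iff $b=1$, and in the third row iff $x=2^j-1$.

The sequence of rules applied to $x,x+1,\dots,x+n-1$, if they all exist, is the *trace* of $x$ of length $n$.

For arbitrary labels, write $\ell^+=\ell'$ when $\ell\mapsto\ell'$ is an instance of a rule. The left sides of the rules clash pairwise, and so do the right sides. Hence $^+$ is an injective partial function. If $\ell^+$ is defined then $(\ell\theta)^+=\ell^+\theta$, and each variable occurs equally often in $\ell$ and in $\ell^+$.

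**Lemma 5.** *If $\ell'$ is obtained from a linear label $\ell$ by $n\ge1$ applications of $^+$, then $\ell$ and $\ell'$ clash.*

*Proof.* We first show that if $x,y$ have the same trace of length $n\ge2^m$, then $x\equiv y \pmod{2^{m+1}}$. For $m=0$, the first rule determines the parity. For $m\ge1$ we have $x\equiv y\pmod{2^m}$ by induction. Choose $0\le i<2^m$ with $x+i\equiv y+i\equiv 2^{m-1}-1\pmod{2^m}$. Both $x+i$ and $y+i$ begin with $m-1$ ones and a zero. The same rule applies to them, so by (∗) they agree also in bit $m$. This proves the claim.

Now assume that $\ell,\ell'$ do not clash. Both are linear, so $\ell\alpha=\ell'\beta=\mathit{lab}(x)$ for some $\alpha,\beta,x$. Then $\ell\beta=\mathit{lab}(x-n)$. The rules leading from $\ell$ to $\ell'$ form a trace both of $x$ and of $x-n$. Taking $2^m\le n<2^{m+1}$, we find that $2^{m+1}$ divides $n$. Contradiction. □

Call two labels *related* if one is obtained from the other by $n\ge0$ applications of $^+$. This is an equivalence, since $^+$ is an injective function. It is preserved by substitutions. A set of labels is **coherent** if its members are linear, and any two of them are related or variable disjoint.

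**Lemma 6.** *Let $\Lambda$ be coherent. If $\ell,\ell'\in\Lambda$ do not clash, then they have an mgu $\theta$, involving only their variables, such that $\Lambda\theta$ is coherent.*

*Proof.* If $\ell,\ell'$ are related then they are equal by Lemma 5, and the empty substitution works. Otherwise they are linear and variable disjoint. So they have an mgu $\theta$, involving only their variables, with $\ell\theta$ linear.

The members of $\Lambda$ related to $\ell$ or to $\ell'$ become related to $\ell\theta$. Hence they stay linear, and their variables are among those of $\ell,\ell'$. The other members share no variable with $\ell,\ell'$ and are unchanged. □

### 4.2 The representation

Let $\Sigma$ be list-like. A term of sort $\sigma$ is represented by a *cell* $\langle\ell,b\rangle$ of a new sort $\hat\sigma$, where $\ell$ is a label and $b$ has sort $\sigma$. The symbols of $\Sigma$ and the predicates now take arguments of the sorts $\hat\sigma$. The variables of flat clauses and queries get these sorts too.

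**Definition 7.** The representation $R_\Sigma$ consists of the following clauses. If $f$ has no recursive position, there is one clause

$$c_f\big(\langle e([\,]),f(V_1,\dots,V_n)\rangle,\ V_1,\dots,V_n\big).$$

If position $j$ of $f$ is recursive, then for each of the six rules $\ell\mapsto\ell'$ there is a clause

$$c_f\big(\langle\ell',f(V_1,\dots,\langle\ell,X\rangle,\dots,V_n)\rangle,\ V_1,\dots,\langle\ell,X\rangle,\dots,V_n\big),$$

where $\langle\ell,X\rangle$ takes the place of $V_j$.

We next describe the terms that arise in derivations. An **annotated term** is

* a variable $V$ of a sort $\hat\sigma$, or
* a cell $\langle\ell,X\rangle$ where $X$ is a variable, or
* a cell $\langle\ell,f(t_1,\dots,t_n)\rangle$ with annotated $t_1,\dots,t_n$, where, if position $j$ of $f$ is recursive, $t_j$ is a cell whose label $\ell_j$ satisfies $\ell_j^+=\ell$.

A set of annotated terms is **consistent** if the labels occurring in it form a coherent set, and any two cells $\langle\ell,X\rangle,\langle\ell',X\rangle$ occurring in it have $\ell=\ell'$.

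The *erasure* $|t|$ is the term over $\Sigma$ obtained by replacing each cell $\langle\ell,b\rangle$ by $b$, and identifying $\hat\sigma$ with $\sigma$. Erasure extends to equations, clauses and derivations, and turns $R_\Sigma$ into $R_0$. The erasure $|\theta|$ of a substitution drops the bindings for the variables of labels and erases the other ones. Thus $|t\theta|=|t|\,|\theta|$.

**Lemma 8.** *Let $\mathcal S$ be consistent, and let $E$ be a finite set of well-sorted equations between members of $\mathcal S$. Then $E$ is WNSTO. If $E$ is unifiable, then it has an mgu $\theta$ such that $\mathcal S\theta$ is consistent and $|\theta|$ is an mgu of $|E|$.*

See Appendix A for the proof.

**Theorem 9.** *Let $\Sigma$ be list-like, $P$ a program over $\Sigma$, and $Q$ a flat query (for instance, the flattening of any query over $\Sigma$).*

1. *$P^\flat\cup R_\Sigma$ with $Q$ is weakly occur-check free, under any selection rule.*
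2. *Up to renaming, erasure maps the finite, possibly unfinished, SLD-derivations of $Q$ for $P^\flat\cup R_\Sigma$ onto those for $P^\flat\cup R_0$.*
3. *$R_\Sigma$ is safe.*

*Proof.* The arguments of $Q$ form a consistent set, and so do those of each clause. A union of variable disjoint consistent sets is consistent. So by induction and Lemma 8, the arguments of each query in a derivation form a consistent set. (Choosing other mgus only renames variables.) Lemma 8 then gives part 1. It also shows that the erasure of a derivation is a derivation.

Conversely, take a finite derivation for $P^\flat\cup R_0$, and a well-sorted ground instance of it. For a ground term $t=f(t_1,\dots,t_n)$, let $h(t)=h(t_j)+1$ if position $j$ of $f$ is recursive, and $h(t)=0$ if there is no such position. Put

$$\hat t=\langle \mathit{lab}(h(t)),f(\hat t_1,\dots,\hat t_n)\rangle.$$

Replace each argument $t$ by $\hat t$. An instance of a flat clause or query remains one. An instance of a clause of $R_0$ becomes an instance of a clause of $R_\Sigma$. By lifting, there is a derivation of $Q$ for $P^\flat\cup R_\Sigma$ that selects the same atoms and uses the corresponding clauses. Its erasure is a variant of the given derivation. This proves part 2.

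Finally, let $Q$ be a constructor query. By part 1 and Lemma 1.2, $Q$ has a success iff it has a successful SLD-derivation for $R_\Sigma$. By part 2 this holds iff it has one for $R_0$, that is, iff $E(Q)$ is unifiable. □

By part 2, the two programs have the same computed answers after erasure. By König's lemma, one of them has a finite LD-tree for $Q$ iff the other does.

### 4.3 Example

**Example 10.** Testing a one-element difference list for emptiness leads to $V\doteq\mathit{cons}(A,V)$, that is, to the query $c_{\mathit{cons}}(V,A,V)$. For each of the six clauses, unification arrives at

$$\langle\ell,X\rangle\doteq\langle\ell',\mathit{cons}(A,\langle\ell,X\rangle)\rangle .$$

One run of MMA fails by the occur-check on $X$. Another one fails because $e\neq o$. So Theorem 9.1 would be false with NSTO in place of WNSTO.

For two elements the parities agree. However, a label $e([s(K)|T])$ is then instantiated and, after two steps, turned into a label $e([0,\dots])$, with which it clashes. In general the number of cells is not known, but building $n$ cells instantiates enough of its low bits to tell it from the same number plus $n$.

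## 5 Limits of representations

### 5.1 Basic relations

Fix a representation $R$. Let $\mathbb T$ be the set of ground i-terms over the symbols of $R$ and a constant $\bot$. An equation set over these symbols that has an i-solution has one with values in $\mathbb T$: replace variables, and subterms with other main symbols, by $\bot$. The set $\mathbb T$ is a compact metric space, two terms being close when they agree up to a large depth.

A relation on $\mathbb T$ is **basic** if it is a projection of the set of solutions in $\mathbb T$ of a finite equation set. Basic relations are compact, and closed under projection and composition. Each choice of clauses for a constructor query defines a basic relation on the variables of the query.

**Lemma 11.** *If a basic relation $B\subseteq\mathbb T^2$ has arbitrarily long chains $x_0\,B\,x_1\,B\cdots B\,x_n$, then $x\,B\,x$ for some $x$.*

*Proof.* For a nonempty $U\subseteq\mathbb T$, define its common part $\bigwedge U$ as follows. If all members of $U$ have the same main symbol $g$, then $\bigwedge U=g(\bigwedge U_1,\dots,\bigwedge U_r)$, where $U_k$ is the set of their $k$-th arguments. Otherwise $\bigwedge U=\bot$.

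Given a nonempty family of solutions $\rho_i$ of an equation set, put $X\rho=\bigwedge_i\{X\rho_i\}$. By induction, $u\rho=\bigwedge_i\{u\rho_i\}$ for each finite term $u$. So $\rho$ is a solution too.

By compactness, $B$ has a chain $(x_i)_{i\in\mathbb Z}$. Apply the above to solutions witnessing $x_i\,B\,x_{i+1}$. We obtain $\bigwedge_i\{x_i\}\;B\;\bigwedge_i\{x_{i+1}\}$, and the two sides are equal. □

### 5.2 The cost for lists

Let position $j$ of a symbol $f$ have the same sort as its result. Let $Q_n$ be the constructor query stating, for $i=1,\dots,n$, that $X_i\doteq f(\dots,X_{i-1},\dots)$, with $X_{i-1}$ at position $j$ and distinct new variables elsewhere. For $f=\mathit{cons}$, it builds an open list of length $n$.

**Theorem 12.** *Let $n\ge1$. Under any safe representation, $Q_n$ has at least $n+1$ successes. Under $R_\Sigma$, for list-like $\Sigma$, it has at most $20n$.*

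*Proof.* View the successes of all the queries $Q_k$ as words over the set of clauses. There are such words of each length, and their factors are successes too. By König's lemma there is an infinite word all of whose factors are successes.

Suppose it has at most $n$ factors of length $n$. By the Morse–Hedlund theorem [MH38], such a word is ultimately periodic. Let $u$ be its repeated block, of length $p$. The basic relation between $X_0$ and $X_p$ defined by $u$ has arbitrarily long chains. By Lemma 11, the query $Q_p\{X_p/X_0\}$ has a success. Its equations are not unifiable, which contradicts safety.

Under $R_\Sigma$, a success is a successful SLD-derivation. Taking a ground instance, we see that its rules form a trace of length $n$ of some integer $x$. Let $M$ be the power of two with $n<M\le2n$. The values $0\le x<M$ give at most $M$ traces.

For any other $x$, the numbers $y=x,\dots,x+n-1$ are all at least $M$ or all negative, because no rule applies to $-1$. By (∗), the rule for such a $y$ is determined by $y\bmod M$, unless $y\equiv-1\pmod{M/2}$. There are at most two exceptional $y$, each with at most three possible rules. Altogether there are at most $M+9M\le20n$ traces. □

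In particular, a single clause for *cons* is never sufficient.

### 5.3 Trees

For $F\subseteq\mathbb T^3$, write $y\to_F x$ if $(x,y,z)\in F$ or $(x,z,y)\in F$ for some $z$.

**Lemma 13.** *Let $F\subseteq \mathbb T^3$ be a finite union of basic relations. Assume that there is a nonempty $S\subseteq\mathbb T$ such that for all $y,z\in S$, some $x\in S$ satisfies $(x,y,z)\in F$. Then $\to_F$ has a cycle.*

The proof is in Appendix B. Its idea is as follows. The counter of Section 4 works because arbitrarily distant cells inspect new parts of the initial label. In a binary tree, a node inspects a bounded number of values, but has $2^t$ descendants at distance $t$. So along a random path only finitely much of the initial value is ever inspected, and a piece of the path can be repeated.

**Theorem 14.** *A signature that is not list-like has no safe representation.*

*Proof.* Assume that $R$ is safe, and that a symbol with result sort $\sigma$ has two recursive positions. Then there is a non-variable term $c(Y,Z)$ of sort $\sigma$ whose variables are exactly $Y$ and $Z$, both of sort $\sigma$. Let $Q_c(X,Y,Z)$ be the constructor query obtained by flattening $X\doteq c(Y,Z)$. In conjunctions of such queries, the auxiliary variables are renamed apart. Let $F$ be the union, over all choices of clauses for $Q_c$, of the resulting basic relations on $X,Y,Z$.

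Let $U$ be the set of ground terms of sort $\sigma$. Take a variable $X_u$ for each $u\in U$. Each finite conjunction of queries $Q_c(X_{c(u,v)},X_u,X_v)$ stands for a unifiable equation set, so it has a success. As $F$ is closed and $\mathbb T^U$ is compact, there is $g\colon U\to\mathbb T$ with

$$(g(c(u,v)),\,g(u),\,g(v))\in F\qquad\text{for all }u,v\in U.$$

So Lemma 13 applies with $S=g(U)$, and gives a cycle of some length $n\ge1$. The cycle is a solution for a query $Q'_0,\dots,Q'_{n-1}$, where each $Q'_i$ is $Q_c(Y_{i+1},Y_i,Z_i)$ or $Q_c(Y_{i+1},Z_i,Y_i)$, and $Y_n$ is $Y_0$. Thus this query has a success. But a unifier of its equations would make $Y_0$ a proper subterm of itself. Contradiction. □

The proof uses only that each $c_f$ denotes a finite union of basic relations. So it also covers any definition of $c_f$ by a definite program for which the most general call has a finite search tree without the occur-check.

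**Remark 15.** Cycles of bounded length can be excluded. Consider binary trees with a constructor $f$, and fix $N$. Colour the ground terms greedily with $2^{N+1}$ colours, so that each differs from its subterms at depths $1,\dots,N$. Represent $t$ by a constant $k(t)=(C_0,\dots,C_N)$, where $C_i$ is the set of colours at depth $i$. Take the finitely many clauses $c_f(k(f(t,u)),k(t),k(u))$, and $c_a(k(a))$ for constants $a$. Each unifiable equation set is accepted. A cycle of length $n\le N$ would give $C_0\subseteq C_n$, which is impossible. So the cycle in Theorem 14 has to depend on $R$.

## 6 Final remarks

### 6.1 Related work

The conditions of [DFT91, AP94, Dra22] certify that a given program does not need the occur-check. For the remaining programs, Plaisted [Pla84] inserts tests for loops. Apt and Pellegrini [AP94] give a transformation that confines the occur-check to calls of a built-in unification predicate. Both rely on a primitive that detects cycles, whereas Theorem 9 uses none. We know of no earlier study of which data types admit this, and of no earlier result like Theorems 12 and 14.

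Attaching a length to a difference list is a known programming technique; see the queues in [OKe90]. There the counter is unary, and the programmer keeps it ground. Run-length encoded binary numerals with a fast successor are also known [Oka98, Tar13], and our six rules are a variant of them. What we add is their behaviour on non-ground terms (Lemmas 5, 6 and 8). Lemma 5 is an analogue, for terms, of the existence of Turing machines without periodic configurations [BCN02].

Lemma 11 is in the spirit of results relating non-termination of one recursive clause to unification without the occur-check [DBV89]. In the proof of Lemma 13 we solve a recursive distributional equation, in the sense of [AB05]. Its last step resembles cutting a computation at a repeated crossing sequence, as done by Jeandel [Jea13] for one-tape Turing machines.

### 6.2 Comments

Sorts matter in Theorem 9. In a one-sorted signature both positions of the list constructor are recursive, so Theorem 14 applies.

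We do not propose $R_\Sigma$ as an efficient implementation. By Theorem 12, building $k$ independent open lists of length $n$ gives at least $(n+1)^k$ successes, under any safe representation. No choice arises when a ground term is built from its arguments upwards.

The lower bounds concern definite clauses and encodings that work symbol by symbol. They do not cover meta-interpreters, transformations that pass a global state through the program, or disequality constraints. We do not know whether disequalities would allow a safe representation of binary trees.

### 6.3 Conclusions

For representations by finitely many unit clauses, the need for the occur-check can be removed exactly for list-like signatures. For these, WNSTO can be achieved for all well-sorted definite programs at once, and an open list of length $n$ then has $\Theta(n)$ derivations, which is optimal. One symbol with two recursive positions makes every such representation unsafe.

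## A Appendix. Proof of Lemma 8

Adding annotated subterms to $\mathcal S$ preserves consistency, so assume that $\mathcal S$ contains them. We use lexicographic induction on two numbers: the number of variables of $E$ outside labels, and the sum of the sizes of the erased equations of $E$. The case $E=\emptyset$ is trivial. Let $t\doteq t'$ be in $E$, and let $E'$ be the rest of $E$.

In each case below we either find a clash or reduce $E$ to a smaller set. A reduction consists of decomposing equations, and of solving single equations and applying their mgus to the rest. By Lemma 1.1, $E$ is WNSTO if we reach a clash or a WNSTO set. Composing the mgus used with an mgu of the smaller set gives an mgu of $E$ [Apt97, Lemma 2.24], and the same holds for the erasures.

**1.** *$t=t'$.* Remove the equation.

**2.** *$t$ is a variable $V\ne t'$* (or symmetrically). By (R), an occurrence of $V$ in $t'$ would be at a recursive position. These positions hold cells, so $V$ does not occur in $t'$. Hence $\gamma=\{V/t'\}$ is an mgu of $t,t'$, and $|\gamma|$ is an mgu of $|t|,|t'|$. The set $\mathcal S\gamma$ is consistent, as no new labels and no new cells of the form $\langle\ell,X\rangle$ appear. The set $E'\gamma$ has fewer variables outside labels than $E$.

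**3.** *$t=\langle\ell,b\rangle$ and $t'=\langle\ell',b'\rangle$.* Decompose the equation. If $\ell,\ell'$ clash, we are done. Otherwise solve $\ell\doteq\ell'$ with the mgu from Lemma 6. Applying it preserves consistency, and changes neither the erasures nor the variables outside labels. So we may assume $\ell=\ell'$, and it remains to deal with $\{b\doteq b'\}\cup E'$.

**3a.** *Neither $b$ nor $b'$ is a variable.* Either their main symbols differ, or the equation decomposes into equations between annotated terms. In the latter case the erased equation decomposes likewise, and the total size decreases.

**3b.** *$b$ and $b'$ are the same variable.* Remove the equation.

**3c.** *$b$ is a variable $X\ne b'$* (or symmetrically). By consistency, each occurrence of $X$ is in a cell $\langle\ell,X\rangle$. Suppose that $X$ occurs in $b'$. By (R), the path from $t'$ to this cell consists of $n\ge1$ recursive positions. Then $\ell$ is obtained from itself by $n$ applications of $^+$. By Lemma 5 it clashes with itself, which is absurd.

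So $\gamma=\{X/b'\}$ is an mgu of $b,b'$, and $|\gamma|$ is an mgu of $|b|,|b'|$. It replaces each cell $\langle\ell,X\rangle$ by the annotated term $t'$, which has the same label. Hence $\mathcal S\gamma$ is consistent. The set $E'\gamma$ has fewer variables outside labels than $E$. □

## B Appendix. Proof of Lemma 13

Let $F=F_1\cup\dots\cup F_k$ with basic $F_i$. By naming subterms, we may assume that $F_i$ is the projection on $W_0,W_1,W_2$ of the solutions of a set $E_i$ of equations of the forms

$$W_a\doteq W_b\qquad\text{and}\qquad W_a\doteq g(W_{b_1},\dots,W_{b_r}),$$

over the variables $W_0,\dots,W_{q-1}$. Let $K$ be the closure of $S$. Let $\Omega$ be the compact set of the pairs $(i,w)$ such that $w\in\mathbb T^q$ solves $E_i$ and $w_0,w_1,w_2\in K$. The continuous map $(i,w)\mapsto(w_1,w_2)$ is onto $K\times K$, because its image is compact and contains $S\times S$.

**Step 1: a stationary random path.** We use the Kakutani–Fan–Glicksberg theorem [Gli52]. It states that a set-valued map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

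The Borel probability measures on $K$, with weak convergence, form such a set. For such a measure $\mu$, consider the probability measures on $\Omega$ under which $(w_1,w_2)$ has law $\mu\otimes\mu$. Let $\Phi(\mu)$ be the set of the resulting laws of $w_0$.

The set $\Phi(\mu)$ is convex. It is nonempty, as probability measures lift along continuous surjections of compact metric spaces. The graph of $\Phi$ is closed, since $\mu\mapsto\mu\otimes\mu$ is continuous and the probability measures on $\Omega$ form a compact set. So there are $\mu$ and a probability measure $\lambda$ on $\Omega$ under which $(w_1,w_2)$ has law $\mu\otimes\mu$ and $w_0$ has law $\mu$.

To *combine* $y$ and $z$ means to draw $(i,w)$ from the conditional law of $\lambda$ given $(w_1,w_2)=(y,z)$. The *result* is $w_0$. If $y,z$ are independent with law $\mu$, then almost surely $(w_1,w_2)=(y,z)$, and the result has law $\mu$.

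Draw $H_0$ from $\mu$. At each time $t\ge1$, independently draw $Z_t$ from $\mu$ and $d_t$ uniformly from $\{1,2\}$. Combine $H_{t-1}$ and $Z_t$, with $H_{t-1}$ as argument number $d_t$. Call the pair drawn $(i_t,w^t)$, and put $H_t=w^t_0$. Each $H_s$ has law $\mu$. Hence the law of the sequence $(d_t,i_t,w^t)_{t>s}$ does not depend on $s$.

**Step 2: few rare subterms are ever inspected.** Call $v\in\mathbb T$ *frequent* if it is a subterm of $H_0$ with positive probability, and *rare* otherwise. Subterms of frequent terms are frequent. There are countably many positions, and at each of them countably many terms have positive probability. So there are countably many frequent terms.

Two independent terms with law $\mu$ almost surely have no common rare subterm. Indeed, given the first one, each of its countably many rare subterms occurs in the second one with probability 0.

Fix $t\ge1$. Put independent terms with law $\mu$ at the $2^t$ leaves of a complete binary tree, and combine them up to the root. Then choose a leaf uniformly and independently. The path from this leaf to the root has the law of the first $t$ steps of our process. Almost surely no rare term is a subterm of two leaves. So at most $q$ leaves have a rare subterm among the $q$ values drawn at the root. Therefore

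$$\Pr\big[\text{some } w^t_a \text{ is a rare subterm of } H_0\big]\le q\,2^{-t}.$$

Let $D_s=\{\,w^t_a\mid t>s,\ 0\le a<q\,\}$. By the Borel–Cantelli lemma and stationarity, almost surely each $D_s$ contains only finitely many rare subterms of $H_s$. Note that $H_s=w^{s+1}_{d_{s+1}}\in D_s$.

**Step 3: a repeated pattern.** Define a graph $G_s$ with vertex set $D_s$ and three kinds of vertices.

* A frequent term $v$ is marked with $v$ itself, and has no outgoing edges.
* A rare term $g(v_1,\dots,v_r)$ with $v_1,\dots,v_r\in D_s$ is called *inner*. It is marked with $g$, and has ordered edges to $v_1,\dots,v_r$.
* Any other rare term is unmarked, and has no outgoing edges.

Let $P_s$ be the part of $G_s$ reachable from $H_s$, with root $H_s$. Its vertices are subterms of $H_s$. By Step 2, almost surely only finitely many of them are rare. As only rare vertices have outgoing edges, $P_s$ is almost surely finite.

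There are countably many isomorphism types of such finite rooted marked graphs. The event that $P_s$ has a given type is measurable, being built by countable unions and intersections from Borel conditions on the $w^t_a$. Its probability does not depend on $s$. So some type has the same positive probability for all $s$, and two of these events intersect with positive probability. Fix an outcome having all the almost sure properties above, and times $s<t$ such that $P_s$ and $P_t$ are isomorphic.

**Step 4: closing the cycle.** A *valuation* of one of these graphs is a map $\varphi$ from its vertices to $\mathbb T$ such that $\varphi(v)=v$ for frequent $v$, and $\varphi(v)=g(\varphi(v_1),\dots,\varphi(v_r))$ for inner $v=g(v_1,\dots,v_r)$. Let $I$ be the set of the values of the root under valuations of $P_s$. It is nonempty, because the identity is a valuation. By the isomorphism, $P_t$ defines the same set $I$.

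For $s<u\le t$, let $B_u$ be the basic relation $\{(w_{d_u},w_0)\mid w\text{ solves }E_{i_u}\}$. It is contained in $\to_F$. Let $B$ be the composition of $B_{s+1},\dots,B_t$, in this order. We show that each $x\in I$ has a $B$-successor in $I$.

Take a valuation $\varphi$ of $P_s$ with $\varphi(H_s)=x$, and extend it to $G_s$. On the new vertices that are not inner, put $\varphi(v)=v$. On the new inner vertices, define $\varphi$ by unfolding the graph, stopping at the vertices that already have values. Each unfolding step produces a function symbol, so this defines i-terms. No edge leaves $P_s$, so the result is a valuation of $G_s$.

For each $u>s$, the tuple $(\varphi(w^u_0),\dots,\varphi(w^u_{q-1}))$ solves $E_{i_u}$. This is clear for equations $W_a\doteq W_b$. For an equation $W_a\doteq g(W_{b_1},\dots,W_{b_r})$ there are two cases. If $w^u_a$ is frequent, then so are its arguments, and $\varphi$ fixes them all. If $w^u_a$ is rare, then it is inner, and the equation holds by the definition of a valuation. Hence $\varphi(H_{u-1})\;B_u\;\varphi(H_u)$ for $s<u\le t$, and so $x\;B\;\varphi(H_t)$.

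As $D_t\subseteq D_s$, each inner vertex of $G_t$ is inner in $G_s$, with the same edges. So $\varphi$ restricts to a valuation of $P_t$, and $\varphi(H_t)\in I$.

Thus $B$ has an infinite chain. By Lemma 11, $x\,B\,x$ for some $x$. This is a cycle of $\to_F$ of length $t-s$. □
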